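# A short proof of recovery from a union of subspaces with approximate projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Indyk, and Schmidt (NIPS 2016) showed that a vector in a union of subspaces can be recovered from noisy linear observations with logarithmically many approximate head and tail projections. The approximation ratios may be arbitrary constants. The head projection must be competitive with the sum of the signal model and the tail's output model, and the design matrix must satisfy a restricted isometry property (RIP) on a sum of constantly many models. We give a short, self-contained proof of this theorem. Instead of boosting the head projection, we average a constant number of greedy steps, and the analysis reduces to one quadratic inequality and one induction. The proof allows any RIP constant $\delta<1$, provided the number of summed models is an explicit polynomial in $1/(1-\delta)$, the tail ratio, and the inverse head ratio.

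## 1 Introduction

Sparse vectors, structured sparse vectors, and low-rank matrices all form unions of subspaces. In the corresponding recovery problem, we observe

$$y = X\theta^* + e, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ is known, $\theta^*$ lies in a subspace from a known family $\mathbb U$, and $e$ is arbitrary noise. We want an estimate $\hat\theta$ with $\|\theta^*-\hat\theta\|\le C\|e\|$.

Exact projections onto a union of subspaces can be expensive. Hegde, Indyk, and Schmidt [7] proved that two approximate projections suffice. A *head* projection captures a constant fraction of the largest norm that a model subspace can capture. A *tail* projection comes within a constant factor of the smallest distance to the model. Their main result is the following (Theorem 5 in [7], stated formally there as Theorem 17 for arbitrary ratios).

**Theorem 1 (informal).** *Suppose we have a tail projection for $\mathbb U$ with output model $\mathbb U_{\mathcal T}$, and a head projection for $\mathbb U\oplus\mathbb U_{\mathcal T}$, both with constant ratios. Suppose also that $X$ satisfies the subspace RIP, with a small enough constant, on a sum of sufficiently but constantly many copies of the models involved. Then an estimate with $\|\theta^*-\hat\theta\|\le C\|e\|$ can be computed with $O(\log(\|\theta^*\|/\|e\|))$ approximate projections and multiplications by $X$ and $X^T$.*

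The proof in [7] has two parts. The first analyzes an algorithm called AS-IHT, which is shown to converge when the head ratio is close to 1 (Lemmas 12 and 13, Claim 14, Theorem 9, and Corollary 15 there). The second boosts an arbitrary head projection into this range by a recursive construction and a limit argument (Theorems 16 and 10 there).

### 1.1 Our contributions

We prove Theorem 1 without either part. The main observation is that a head step of any quality fits the observations as well as the true residual does, up to an *additive* loss in the squared norm. We therefore let $m$ head steps fit $m$ copies of the current observations. The signal grows like $m$, while the losses contribute only order $\sqrt m$ to the norm. After averaging, the error is small enough to absorb any fixed tail ratio.

The complete argument is Lemma 5, Theorem 6, and Corollary 7. It uses the defining inequalities of the RIP and of the two projections once each. It needs no spectral consequences of the RIP, no projectors onto sums of subspaces, and no limit argument.

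The same argument gives explicit constants. For head ratio $c_{\mathcal H}$, tail ratio $c_{\mathcal T}$, and *any* RIP constant $\delta<1$, it suffices to take

$$m=\left\lceil \frac{4(1+c_{\mathcal T})^2}{(1-\delta)^2c_{\mathcal H}^2}\right\rceil \tag{2}$$

head steps per iteration, with the RIP assumed on a sum containing $m$ copies of the head's output model. In comparison, the analysis in [7] needs $\delta<(1+c_{\mathcal T})^{-2}$ and, for fixed $c_{\mathcal H}<1$, a number of copies exponential in $c_{\mathcal T}^2$ (see Section 3.2).

Theorem 1 asserts the existence of an algorithm, and ours differs from the boosted algorithm of [7]. For $m=1$ it is exactly AS-IHT. Appendix A recovers the specific constants of [7] for that case and is not used in the main proof.

### 1.2 Related work

Blumensath [4] analyzed recovery from a union of subspaces with exact or additively accurate projections. Hegde, Indyk, and Schmidt first combined head projections, tail projections, and boosting for coordinate subspaces [6]. In that special case boosting converges geometrically, so our comparison of constants concerns only the general setting of [7]. We take the framework and the tail step from these two papers.

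Our inner loop is a version of the *relaxed greedy algorithm*, which goes back to Jones [8]. The closest analysis is that of Barron, Cohen, Dahmen, and DeVore [3]. Lemma 5 is a head-projection analogue of the step leading to their inequality (2.45), and our induction is a rescaling of their proof of (2.41). Greedy selection with a multiplicative error was studied by Temlyakov [11] and, for conditional gradient methods, by Bach [2]. Zhou and Sun [12] use head projections inside the Frank–Wolfe method and obtain sublinear rates. The loop can also be read as error feedback, as in [10].

For low-rank matrices, Ding, Zhang, and Chen [5], building on [1], obtain linear convergence for any restricted condition number by averaging exact projections and periodically resetting the rank. Soltani and Hegde [9] handle any restricted condition number with approximate low-rank projections that satisfy a per-vector guarantee.

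Our contribution is to show that restarting the relaxed greedy algorithm with a tail projection proves Theorem 1 directly, for all subspace models and all constant ratios. We are not aware of an earlier proof along these lines.

## 2 Recovery with averaged head projections

We first fix notation, which follows [7]. All vector norms are Euclidean, and $P_U$ is the orthogonal projector onto a subspace $U$. A *subspace model* $\mathbb U$ is a nonempty set of linear subspaces of $\mathbb R^d$, and $\mathcal M(\mathbb U)$ is their union. We write

$$\mathbb U\oplus\mathbb V=\{U+V : U\in\mathbb U,\ V\in\mathbb V\},$$

and $\oplus^m\mathbb U$ for the sum of $m$ copies of $\mathbb U$.

**Definition 2 (Subspace RIP).** *The matrix $X$ has the $(\mathbb U,\delta)$-subspace RIP if*
$$(1-\delta)\|\theta\|^2\le\|X\theta\|^2\le(1+\delta)\|\theta\|^2\qquad\text{for every }\theta\in\mathcal M(\mathbb U).$$

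Since every subspace contains $0$, the RIP for a sum of models implies the RIP for each summand.

**Definition 3 (Tail projection).** *Let $c_{\mathcal T}\ge0$. A map $\mathcal T:\mathbb R^d\to\mathbb U_{\mathcal T}$ is a $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$-approximate tail projection if the vector $T(b)=P_{\mathcal T(b)}b$ satisfies*
$$\|b-T(b)\|\le c_{\mathcal T}\|b-\theta\|\qquad\text{for all } b\in\mathbb R^d,\ \theta\in\mathcal M(\mathbb U).$$

**Definition 4 (Head projection).** *Let $c_{\mathcal H}>0$. A map $\mathcal H:\mathbb R^d\to\mathbb U_{\mathcal H}$ is a $(c_{\mathcal H},\mathbb V,\mathbb U_{\mathcal H})$-approximate head projection if the vector $H(b)=P_{\mathcal H(b)}b$ satisfies*
$$\|H(b)\|\ge c_{\mathcal H}\|P_Vb\|\qquad\text{for all } b\in\mathbb R^d,\ V\in\mathbb V.$$

Algorithm 1 states our recovery procedure. In each iteration, the vector $w_j$ is built so that $Xw_j$ tracks $j$ times the unexplained observations $u$. The average $w_m/m$ then serves as the update.

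---

**Algorithm 1** AS-IHT with averaged head steps

1. **function** AVERAGED-AS-IHT$(y,X,m,t)$
2. &emsp; $\hat\theta^0\leftarrow0$
3. &emsp; **for** $i\leftarrow0,\dots,t-1$ **do**
4. &emsp;&emsp; $u\leftarrow y-X\hat\theta^i$, &ensp; $w_0\leftarrow0$
5. &emsp;&emsp; **for** $j\leftarrow1,\dots,m$ **do**
6. &emsp;&emsp;&emsp; $w_j\leftarrow w_{j-1}+H\big(X^T(ju-Xw_{j-1})\big)$
7. &emsp;&emsp; $\hat\theta^{i+1}\leftarrow T(\hat\theta^i+w_m/m)$
8. &emsp; **return** $\hat\theta^t$

---

## 3 Proof of the recovery guarantee

### 3.1 Convergence of AVERAGED-AS-IHT

We begin with a lemma about a single head step. Informally, it says that the step competes with every model vector $r$, at an additive cost proportional to $\|r\|^2$.

**Lemma 5.** *Let $\mathcal H$ be a $(c_{\mathcal H},\mathbb V,\mathbb U_{\mathcal H})$-approximate head projection, and let $X$ have the $(\mathbb U_{\mathcal H},\delta)$-subspace RIP with $0\le\delta<1$. For any $s\in\mathbb R^n$ and $r\in\mathcal M(\mathbb V)$, the vector $h=H(X^Ts)$ satisfies*

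$$\|s-Xh\|^2\le\|s-Xr\|^2+\frac{\|r\|^2}{(1-\delta)c_{\mathcal H}^2}.$$

*Proof.* Choose $V\in\mathbb V$ containing $r$. Since $h$ is an orthogonal projection of $X^Ts$, we have $\langle s,Xh\rangle=\|h\|^2$. The head guarantee gives $\langle s,Xr\rangle=\langle P_VX^Ts,r\rangle\le\|h\|\|r\|/c_{\mathcal H}$. Therefore

$$\begin{aligned}
\|s-Xh\|^2-\|s-Xr\|^2&\le\|Xh\|^2-2\|h\|^2+2\|h\|\|r\|/c_{\mathcal H}\\
&\le-(1-\delta)\|h\|^2+2\|h\|\|r\|/c_{\mathcal H}\\
&\le\frac{\|r\|^2}{(1-\delta)c_{\mathcal H}^2}.
\end{aligned}$$

The first line expands the squares and drops $-\|Xr\|^2$. The second uses the upper RIP bound, and the third maximizes a quadratic in $\|h\|$. $\square$

Next, we apply the lemma $m$ times to bound the error after one iteration.

**Theorem 6.** *Let $m\ge1$ be an integer, let $0\le\delta<1$, and assume the following:*

- *Equation (1) holds with $\theta^*\in\mathcal M(\mathbb U)$.*
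- *$\mathcal T$ is a $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$-approximate tail projection.*
- *$\mathcal H$ is a $(c_{\mathcal H},\mathbb U\oplus\mathbb U_{\mathcal T},\mathbb U_{\mathcal H})$-approximate head projection.*
- *$X$ has the $(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus(\oplus^m\mathbb U_{\mathcal H}),\delta)$-subspace RIP.*

*Then the residuals $r^i=\theta^*-\hat\theta^i$ of Algorithm 1 satisfy*

$$\|r^{i+1}\|\le\frac{1+c_{\mathcal T}}{(1-\delta)c_{\mathcal H}\sqrt m}\,\|r^i\|+\frac{2(1+c_{\mathcal T})}{\sqrt{1-\delta}}\,\|e\|.$$

*Proof.* Write $r=r^i$. Then $r\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ and $u=Xr+e$. Define

$$s_j=ju-Xw_j\qquad\text{and}\qquad K=\frac{\|r\|}{c_{\mathcal H}\sqrt{1-\delta}}.$$

Line 6 adds the vector $h=H(X^Ts)$, where $s=s_{j-1}+u$. Here $s-Xh=s_j$ and $s-Xr=s_{j-1}+e$, so Lemma 5 reads

$$\|s_j\|^2\le\|s_{j-1}+e\|^2+K^2.$$

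It follows by induction that

$$\|s_j\|\le j\|e\|+\sqrt j\,K. \tag{3}$$

Indeed, $s_0=0$, and Equation (3) for $j-1$ gives

$$\|s_j\|^2\le\big(j\|e\|+\sqrt{j-1}\,K\big)^2+K^2\le\big(j\|e\|+\sqrt j\,K\big)^2.$$

Now let $a=\hat\theta^i+w_m/m$ be the input to the tail projection. The vector $\theta^*-a=r-w_m/m$ lies in the model on which we assumed the RIP, and $X(\theta^*-a)=s_m/m-e$. The lower RIP bound and Equation (3) yield

$$\sqrt{1-\delta}\,\|\theta^*-a\|\le2\|e\|+K/\sqrt m. \tag{4}$$

Finally, the tail guarantee gives

$$\|r^{i+1}\|\le\|\theta^*-a\|+\|a-T(a)\|\le(1+c_{\mathcal T})\|\theta^*-a\|. \tag{5}$$

Substituting Equation (4) into Equation (5) completes the proof. $\square$

It remains to choose $m$ and iterate.

**Corollary 7.** *Let $m$ be given by Equation (2), and make the assumptions of Theorem 6. Then for every $t\ge0$,*

$$\|\theta^*-\hat\theta^t\|\le2^{-t}\|\theta^*\|+\frac{4(1+c_{\mathcal T})}{\sqrt{1-\delta}}\|e\|.$$

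*In particular, if $e\ne0$, then $t=\lceil\log_2\max\{1,\|\theta^*\|/\|e\|\}\rceil$ iterations give*

$$\|\theta^*-\hat\theta^t\|\le C\|e\|\qquad\text{with}\qquad C=1+\frac{4(1+c_{\mathcal T})}{\sqrt{1-\delta}}.$$

*The algorithm uses $t$ tail projections, $mt$ head projections, and $mt$ multiplications by each of $X$ and $X^T$.*

*Proof.* For this $m$, the coefficient of $\|r^i\|$ in Theorem 6 is at most $1/2$. Start from $r^0=\theta^*$ and sum the geometric series. The operation counts can be read off Algorithm 1, using $Xw_0=0$. $\square$

Corollary 7 proves Theorem 1. To match the formulations in [7], take $\delta=1/2$, so that $m=\lceil16(1+c_{\mathcal T})^2/c_{\mathcal H}^2\rceil$.

- Theorem 17 of [7] assumes the RIP on $\oplus^c(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus\mathbb U_{\mathcal H})$, with $c$ and $\delta$ depending only on the two ratios. For $c=m$, this implies our RIP assumption.
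- Theorem 5 of [7] is the case $\mathbb U_{\mathcal T}=\oplus^{c_1}\mathbb U$ and $\mathbb U_{\mathcal H}=\oplus^{c_2}\mathbb U$ for constants $c_1,c_2$. Our assumption is then the RIP on $\oplus^c\mathbb U$ with $c=1+c_1+mc_2$.

### 3.2 Comparison with boosting

We now justify the comparison made in Section 1.1. It concerns what the analysis in [7] certifies and is not a lower bound for their algorithm.

For a head ratio $x\le1$, their convergence condition is

$$(1+c_{\mathcal T})\Big(\delta+\sqrt{1-\eta_0^2}\Big)<1,\qquad\text{where }\eta_0=x(1-\delta)-\delta.$$

This forces $\eta_0\ge0$ (see Appendix A), and hence $1-\eta_0\le1-\eta_0^2<(1+c_{\mathcal T})^{-2}$. So both $\delta$ and $1-x$ must be smaller than $(1+c_{\mathcal T})^{-2}$.

Each level of their boosting doubles the number of head calls and of copies of $\mathbb U_{\mathcal H}$. It improves the certified ratio from $x$ to

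$$x\sqrt{1+(1-x)^2}\le x+(1-x)^2/2,$$

which increases $1/(1-x)$ by at most 1. Starting from $c_{\mathcal H}<1$, their analysis therefore needs at least $(1+c_{\mathcal T})^2-1/(1-c_{\mathcal H})$ levels, and exponentially many head calls in this quantity. Equation (2) is quadratic in $c_{\mathcal T}$.

On the other hand, Algorithm 1 multiplies by $X$ and $X^T$ in every head step, whereas the boosted algorithm does so once per iteration. For constant ratios and constant $\delta$, this is a constant factor.

## A The guarantee for AS-IHT without averaging

When the head ratio is already close to 1, Theorem 9 and Corollary 15 of [7] show that $m=1$ suffices. For completeness, we derive their constants here. Unlike Section 3, this proof condenses their argument: it bounds all perturbations at once and replaces their Claim 14 by the Cauchy–Schwarz inequality.

**Theorem 8.** *Make the assumptions of Theorem 6 with $m=1$. Let $\eta_0=c_{\mathcal H}(1-\delta)-\delta$ and $\rho_0=(1+c_{\mathcal H})\sqrt{1+\delta}$. Suppose that $0\le\eta_0<1$, and put $\beta=\sqrt{1-\eta_0^2}$. Then $\|r^{i+1}\|\le\eta\|r^i\|+\rho\|e\|$, where*

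$$\eta=(1+c_{\mathcal T})(\delta+\beta)\qquad\text{and}\qquad\rho=(1+c_{\mathcal T})\left(\frac{\eta_0\rho_0}{\beta}+\sqrt{1+\delta}\right).$$

*Proof.* Let $r=r^i\in V\in\mathbb U\oplus\mathbb U_{\mathcal T}$, and set $b=X^T(Xr+e)$, $U=\mathcal H(b)$, and $W=U+V$. By the RIP on $W$, the symmetric matrix $P_W(X^TX-I)P_W$ has spectral norm at most $\delta$, and $P_WX^T$ has spectral norm at most $\sqrt{1+\delta}$. Hence

$$\|P_W(b-r)\|\le\varepsilon:=\delta\|r\|+\sqrt{1+\delta}\,\|e\|,$$

and the same bound holds with $U$ or $V$ in place of $W$. The head guarantee now gives

$$\|P_Ur\|\ge\|P_Ub\|-\varepsilon\ge c_{\mathcal H}(\|r\|-\varepsilon)-\varepsilon=\eta_0\|r\|-\rho_0\|e\|.$$

By Cauchy–Schwarz, $\beta\|r-P_Ur\|+\eta_0\|P_Ur\|\le\|r\|$. Combining the last two inequalities, we obtain

$$\|r-P_Ub\|\le\|r-P_Ur\|+\varepsilon\le\beta\|r\|+\frac{\eta_0\rho_0}{\beta}\|e\|+\varepsilon.$$

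Since $\theta^*-a=r-P_Ub$ for $m=1$, Equation (5) finishes the proof. $\square$

If $\eta<1$, summing a geometric series gives $\|r^t\|\le\eta^t\|\theta^*\|+\rho\|e\|/(1-\eta)$, which yields Corollary 15 of [7]. The hypothesis $\eta_0<1$ is also made in [7]. The hypothesis $\eta_0\ge0$ is automatic when $\eta<1$: otherwise $|\eta_0|\le\delta$, and then $\eta\ge\delta+\sqrt{1-\delta^2}\ge1$.
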